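# Vertex Conditions That Define a Gaussian Field on Every Directed Metric Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian field on a directed metric graph can be defined by a first-order stochastic differential equation on the edges and linear conditions at the vertices. Some conditions give a well-posed model on every graph, and we determine exactly which. A family of forward conditions has this property if and only if all its matrices are contractions of one and the same $\ell^p$ norm, $1\le p\le\infty$. The classification extends to arbitrary linear conditions and to conditions that depend on edge classes. The same exponent governs the variance. If it can be taken at least two, the stationary variance is never exceeded on an acyclic graph, and otherwise the variance is unbounded over such graphs. It follows that, up to signs and orthogonal mixing, the tail-up and tail-down conditions are the only local rules with constant variance. We also find the exact edge length above which a forward rule is always well posed, and the supremum of the spectral radius over networks built from copies of one matrix.

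**Keywords:** directed metric graphs, Gaussian processes, matrix norms, river networks, vertex conditions, well-posedness.

## 1 Introduction

Statistical models for rivers, roads and pipe systems are usually specified locally. One decides how values are combined where edges meet and applies that decision at thousands of junctions. It then matters whether the result is a valid model whatever the network turns out to be.

On trees, the standard directional models are the tail-up and tail-down fields of Ver Hoef et al. (2006) and Ver Hoef and Peterson (2010). The Whittle–Matérn fields of Bolin et al. (2024) exist on every compact metric graph but ignore direction. Recently, Bolin et al. (2026) defined directed fields on a general graph $\Gamma$ through
$$
(\kappa+\partial_\Gamma)(\tau u)=\dot W, \tag{1}
$$
where $\kappa,\tau>0$, $\dot W$ is white noise, and the edges are coupled by linear vertex conditions. A condition is *forward* if a matrix generates the outgoing values from the incoming ones. They proved that continuity ($C_V$) and flow-weighted averaging ($K_1$) are well posed on every graph, as is any forward condition with absolute row sums at most one. They also found a cyclic graph on which the square-root weights ($K_2$) of the tail-up model fail.

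Our aim is to find *all* vertex conditions that are well posed on every graph. The row-sum bound says that the vertex matrices contract $\ell^\infty$, and it is easy to see that any other $\ell^p$ norm would serve. Our main result is that nothing else does. If the matrices have no common $p$, they can be assembled into a finite network on which (1) is ill posed. Every $p\in[1,\infty]$ is needed in this statement, although the model is Gaussian. The rules with bounded variance are those for which $p$ can be taken in $[2,\infty]$. The two ends of this interval are occupied by $K_2$ on river networks and by $K_1$.

Apart from Bolin et al. (2026), the closest results concern the stability of hyperbolic systems. There, contractivity of the boundary matrix in a weighted $\ell^2$ or $\ell^p$ norm is a standard sufficient condition (Coron et al., 2008; Coron and Nguyen, 2015; see also Kramar Fijavž et al., 2021). On a fixed graph it is not necessary, even if stability is required for all edge lengths (Coron et al., 2008). Necessity of the weighted $\ell^2$ condition is known when the edges may be replaced by arbitrary Hilbert-space contractions (Bercovici et al., 1994; Shamma, 1994). Our edges can only multiply by a number in $(0,1)$, and we know of no earlier converse in this setting.

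The method is related to catalytic majorisation, where inequalities between all $\ell^p$ norms are converted into a combinatorial domination (Turgut, 2007; Aubrun and Nechita, 2008; Fritz, 2023). In particular, the device of rounding to powers of a common base and multiplying by a polynomial with nonnegative coefficients is taken from Turgut (2007).

Section 2 sets up vertex rules, and Section 3 classifies those that are always well posed. Section 4 treats variances and the stream-network models, and Section 5 gives consequences for spectral radii and computation. All proofs are in the appendices.

## 2 Vertex rules and directed Gaussian fields

### 2.1 Vertex rules

Let $\Gamma$ be a finite connected directed metric graph, with each edge $e=[0,\ell_e]$ oriented from $0$ to $\ell_e$, and put $\ell_{\min}=\min_e\ell_e$. Loops and parallel edges are allowed. As in Bolin et al. (2026), every *source*, meaning a vertex without incoming edges, is assumed to be a leaf. The edge leaving it is a *source edge*. Vertices that are not leaves are *interior*, and *acyclic* means without directed cycles. Functions are defined edgewise and may have several traces at a vertex.

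**Definition 1.** A *junction* with $m\ge1$ inflows and $n\ge0$ outflows, $m+n\ge2$, is a linear subspace $S\subset\mathbb R^m\times\mathbb R^n$. It is *forward* if $S=\{(x,Bx):x\in\mathbb R^m\}$, and is then identified with the matrix $B$. A *vertex rule* $\mathcal R$ is a finite or infinite set of junctions. A *pair* of $\mathcal R$ is an element $(x,y)$ of one of its junctions.

An *$\mathcal R$-network* is a graph $\Gamma$ in which each interior vertex has been given a junction of $\mathcal R$ and a numbering of its incoming and outgoing edges. Let $H_\Gamma$ be the space of $f\in\bigoplus_eH^1(e)$ whose incoming and outgoing traces $(x,y)$ lie in the assigned junction at every interior vertex. Leaves carry no constraint.

### 2.2 The energy form and the field

Put $\sigma^2=(2\kappa\tau^2)^{-1}$. The energy form of (1), with sources anchored at the stationary variance $\sigma^2$, is
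$$
a_\Gamma(f,f)=\sigma^{-2}\sum_{e\text{ source edge}}f_e(0)^2+\tau^2\sum_e\int_0^{\ell_e}(f_e'+\kappa f_e)^2\,dt .
$$
The network is *admissible* if $a_\Gamma$ is positive definite on $H_\Gamma$. This property does not depend on the choice of positive anchoring constants. It fails exactly when there is a *null mode*, that is, a nonzero $f\in H_\Gamma$ with $f_e(t)=\eta_ee^{-\kappa t}$ and with $\eta_e=0$ on source edges.

On an admissible network, $(H_\Gamma,a_\Gamma)$ is a reproducing kernel Hilbert space. This is Proposition 2 of Bolin et al. (2026), whose proof uses only that the constraints are linear in the traces. The kernel $r$ is the covariance of the field, so
$$
r(s,s)=\sup\{f(s)^2:f\in H_\Gamma,\ a_\Gamma(f,f)\le1\}. \tag{2}
$$
On an inadmissible network we take (2) as a definition, and the variance is then infinite somewhere.

For a forward rule, the transfer matrix $\mathbf M$ has entries $(B_v)_{e,\hat e}\,e^{-\kappa\ell_{\hat e}}$ when $\hat e$ enters and $e$ leaves the vertex $v$, and zeros elsewhere. Null modes are the nonzero solutions of $\eta=\mathbf M\eta$. If there are none, (1) has a unique solution, with covariance $r$ (Bolin et al., 2026, Proposition 3).

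**Definition 2.** A rule $\mathcal R$ is *universal* if every $\mathcal R$-network is admissible.

### 2.3 Exponents

For $0<p\le\infty$, let $\|x\|_p$ be the usual norm or quasi-norm, and for $p\ge1$ let $\|B\|_p$ be the induced matrix norm. Let $\|x\|_0$ be the number of nonzero entries of $x$.

**Definition 3.** A number $p\in(0,\infty]$ is an *exponent* of $\mathcal R$ if $\|y\|_p\le\|x\|_p$ for every pair $(x,y)$ of $\mathcal R$.

**Example 1.** The condition $C_V$ equates all traces and has exponent $\infty$. Let $\pi$ be a positive probability vector of inflow proportions. Then $K_1$, with $B_{ji}=\pi_i$, has exponent $\infty$. The condition $K_2$, with $B_{ji}=\sqrt{\pi_i}$, has exponent $2$ at junctions with one outflow.

More generally, let $\chi$ contain the outflow proportions, let $1/p+1/q=1$, and set
$$
B_{ji}=\chi_j^{1/p}\pi_i^{1/q}. \tag{3}
$$
Then $\|B\|_p=1$. The case $q=1$ is $K_1$, and $q=2$ agrees with $K_2$ when there is one outflow. A bifurcation of the form (3) has no exponent below $p$, and a confluence has none above $p$. Thus every $p\in[1,\infty]$ is the only exponent of some rule.

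## 3 Well-posedness on every graph

### 3.1 Forward rules

**Theorem 1.** *A forward rule $\mathcal R$ is universal if and only if there is a $p\in[1,\infty]$ such that $\|B\|_p\le1$ for every $B\in\mathcal R$. In that case $\|\mathbf M\|_p\le e^{-\kappa\ell_{\min}}$ on every $\mathcal R$-network.*

On a single graph, $I-\mathbf M$ can be invertible although the spectral radius $\rho(\mathbf M)$ exceeds one. By the theorem, invertibility on all networks forces $\rho(\mathbf M)<1$ on all networks.

The proof has two steps. Write $X\prec Y$ if the nonzero entries of the vector $X$ can be matched injectively with entries of $Y$ that have the same sign and strictly larger modulus. The *concatenation* of a finite list of pairs $(x^k,y^k)$, with repetitions allowed, is $(X,Y)=(\bigoplus_kx^k,\bigoplus_ky^k)$. The first step removes the graph from the problem.

**Lemma 1.** *A rule fails to be universal if and only if some concatenation of its pairs satisfies $X\prec Y$ and $Y\ne0$.*

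The second step produces such a concatenation. For $x\ne0$ and $p\in[-\infty,\infty]$, let $\mu_p(x)$ be the power mean of order $p$ of the moduli of the nonzero entries of $x$. Thus $\mu_{-\infty}$, $\mu_0$ and $\mu_\infty$ are their minimum, geometric mean and maximum.

**Proposition 1.** *Let $\mathcal P$ be a set of pairs of real vectors that is closed under multiplication by real scalars. Suppose that one of the following holds.*

*(a) For every $p\in[0,\infty]$, some pair has $\|y\|_p>\|x\|_p$.*

*(b) For every $p\in[-\infty,\infty]$, some pair has $\|y\|_0=\|x\|_0>0$ and $\mu_p(y)>\mu_p(x)$.*

*Then some finite list of pairs, invariant under change of sign, has a concatenation with $X\prec Y$ and $Y\neq0$. In case (a), the list can be made to contain a nonzero multiple of any prescribed nonzero pair.*

The pair in (a) may depend on $p$, and it may lose heavily in other norms. The proposition says that copies at suitable scales can nevertheless be combined so that every input is exceeded by an output.

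The first consequence of Theorem 1 is that ill-posedness never requires three kinds of junction.

**Corollary 1.** *A forward rule is universal if and only if each of its subsets with at most two junctions is universal.*

### 3.2 The critical edge length

A rule that is not universal may still be safe when the edges are long. For a forward rule, define
$$
\varrho(\mathcal R)=\min_{1\le p\le\infty}\ \sup_{B\in\mathcal R}\|B\|_p .
$$

**Corollary 2.** *Let $\mathcal R$ be forward and $\ell\ge0$. Every $\mathcal R$-network with $\ell_{\min}>\ell$ is admissible if and only if $\varrho(\mathcal R)\le e^{\kappa\ell}$.*

**Example 2.** Let $\mathcal R$ consist of all $K_2$ junctions of degree $m+n\le\Delta$, with arbitrary weights. Hölder's inequality gives $\|B\|_4=n^{1/4}\|\sqrt\pi\|_{4/3}\le(mn)^{1/4}$. With equal weights, $\|B\|_p=n^{1/p}m^{1/2-1/p}$, so the norms for the shapes $(m,n)$ and $(n,m)$ have product $(mn)^{1/2}$ for every $p$. Hence $\varrho(\mathcal R)=\lfloor\Delta^2/4\rfloor^{1/4}$. Thus $K_2$ is well posed on every graph of maximum degree $\Delta$ with
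$$
\kappa\ell_{\min}>\tfrac14\log\lfloor\Delta^2/4\rfloor ,
$$
and for $\Delta\ge3$ the constant cannot be lowered.

### 3.3 General linear conditions

Conditions such as $C_V$ also constrain the incoming traces. For such rules there is exactly one further way of being universal.

**Theorem 2.** *A rule $\mathcal R$ is universal if and only if at least one of the following holds.*

*(A) It has an exponent $p\in(0,\infty]$.*

*(B) Every pair has $\|y\|_0\le\|x\|_0$, and there is a $p\in[-\infty,\infty]$ such that $\mu_p(y)\le\mu_p(x)$ for all pairs with $\|y\|_0=\|x\|_0>0$.*

Alternative (B) cannot be dropped. The two junctions spanned by $((1,1),(2,\frac12))$ and by $((2,\frac12),(1,1))$ form a rule with no exponent. It is universal because it preserves the geometric mean.

### 3.4 Edge classes

Coefficients may depend on attributes of the edges, such as road class. Let $\mathcal C$ be a finite set. In a *classed* forward rule, each row and each column of each matrix has a class in $\mathcal C$, and an edge may only join a row to a column of the same class. Draw an arc $c\to c'$ if some matrix has a nonzero entry in a column of class $c$ and a row of class $c'$. The rule is *irreducible* if this directed graph is strongly connected. For $d\in[0,\infty)^{\mathcal C}$, let $\|x\|_{p,d}$ be the $\ell^p$ norm of $x$ after each entry of class $c$ has been multiplied by $d_c$.

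**Theorem 3.** *An irreducible classed forward rule is universal if and only if there are $p\in[1,\infty]$ and $d\in(0,\infty)^{\mathcal C}$ such that $\|Bx\|_{p,d}\le\|x\|_{p,d}$ for all $B\in\mathcal R$ and all $x$.*

## 4 Variances and stream-network models

### 4.1 Bounded variance

Well-posedness does not control the size of the field. The confluence $B=(1,1)$ is universal, but it doubles the variance of independent inflows. The next result identifies the rules, forward or not, for which no such build-up can occur.

**Theorem 4.** *Let $\mathcal R$ be a vertex rule.*

*(i) If $\mathcal R$ has an exponent in $[2,\infty]$, then $r(s,s)\le\sigma^2$ on every acyclic $\mathcal R$-network, and*
$$
r(s,s)\le\frac{2\sigma^2}{1-e^{-\kappa\ell_{\min}}}
$$
*on every $\mathcal R$-network.*

*(ii) Otherwise there is an $\ell>0$ such that $r(s,s)$ is unbounded over the acyclic $\mathcal R$-networks with $\ell_{\min}\ge\ell$.*

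Thus the supremum of the variance over acyclic networks is either $\sigma^2$ or infinite. A directed circle of length $\ell$ has variance $2\sigma^2/(1-e^{-\kappa\ell})-\sigma^2$, so the second bound in (i) is sharp up to the additive term $\sigma^2$. Both bounds apply to $C_V$, to $K_1$, and to (3) for $1\le q\le2$. In particular, $B_{ji}=\sqrt{\chi_j\pi_i}$ extends the tail-up model to all directed graphs without the ill-posedness of $K_2$.

### 4.2 Tail-up, tail-down and constant variance

The tail-up and tail-down models have constant variance on trees oriented along and against the flow, respectively. There are essentially no other local rules with constant variance.

**Corollary 3.** *A rule gives $r(s,s)=\sigma^2$ at every point of every acyclic network if and only if it is forward and one of the following holds.*

*(U) Every matrix of the rule satisfies $BB^\top=I$.*

*(D) Every row of every matrix has exactly one nonzero entry, equal to $\pm1$.*

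Suppose that all coefficients are strictly positive and that every junction has an outflow. Then (U) says that every junction is a $K_2$ confluence with one outflow, which is the tail-up model. Alternative (D) says that every junction copies a single inflow, which is the tail-down model. A rule that both mixes at confluences and allows bifurcations, as a braided river requires, therefore cannot have constant variance. To achieve it, the coefficients must be adapted to the particular network.

## 5 Spectral radii and computation

Theorems 1 and 3 can be restated without reference to fields. Let $B$ be a real $n\times n$ matrix and let $B_N$ be the block-diagonal matrix with $N$ copies of $B$. A permutation matrix $P$ connects the outputs of these copies to their inputs.

**Corollary 4.** *Taking the supremum over all $N$ and all permutation matrices $P$,*
$$
\sup_{N,P}\rho(B_NP)=\min_{1\le p\le\infty}\|B\|_p .
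$$
*If $B$ is irreducible and $P$ must preserve the position of each index within its block, then the supremum equals $\inf_D\|DBD^{-1}\|_2$, the infimum being over positive diagonal matrices.*

The second quantity is the one in the stability condition of Coron et al. (2008) and in the lifting theorem of Bercovici et al. (1994). The corollary shows that finite permutations can take the place of the arbitrary operators in that theorem.

Exponents other than $1$, $2$ and $\infty$ have a computational cost.

**Corollary 5.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm decides whether three rational matrices form a universal rule.*

*Remark 1.* No finite collection of graphs can serve as a test for universality. Take the bifurcation $(b,b)^\top$ and the confluence $(c,c,c)$, with $\frac12<b<1$ and $c>0$. By Theorem 1, they form a universal rule exactly when $3c\le b^{-\log_23}$. This region is not semialgebraic, since $\log_23$ is irrational. Admissibility for all edge lengths on finitely many graphs is a semialgebraic condition on $(b,c)$, by the Tarski–Seidenberg theorem applied to $\det(I-\mathbf M)$.

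## 6 Discussion

A single exponent decides whether a forward rule can be used on an arbitrary network. Any $p\in[1,\infty]$ gives well-posedness, $p\ge2$ gives bounded variance, and constant variance leaves only the two stream-network types. For modelling, (3) with $1\le q\le2$ is a family in which $q$ and the weights can be estimated without checking admissibility at each parameter value.

The ill-posed networks that we construct need not be planar, and we give no bound on their size. Since many physical networks are nearly planar, it would be useful to know whether more rules become universal when only planar graphs are allowed. Our argument does not settle this.

## Appendix A. An auxiliary positivity result

Inequalities between vectors are entrywise. We use two classical facts.

* *Ville's alternative.* For a matrix $A$, either $Ag>0$ for some $g>0$, or $\omega^\top A\le0$ for some nonzero $\omega\ge0$. This follows from Fourier–Motzkin elimination and so holds over every ordered field.
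* *Pólya's theorem* (Hardy et al., 1952, Theorem 56). If a real polynomial is positive on $[0,\infty)$, its product with $(1+w)^D$ has nonnegative coefficients for all large $D$. After division by a monomial, this applies to Laurent polynomials that are positive on $(0,\infty)$.

The following lemma is a local-to-global principle of the kind studied by Einsiedler et al. (2003). We include a direct proof.

**Lemma 2.** *Let $F$ be a matrix of Laurent polynomials in $w$ with integer coefficients. Suppose that $\omega^\top F(w)$ has a positive entry for every $w>0$ and every nonzero real $\omega\ge0$. Then there is a vector $G$ of nonzero Laurent polynomials with nonnegative integer coefficients such that every entry of $FG$ has nonnegative coefficients.*

*Proof.* Say that a vector function $g$ *works* at $w$ if $g(w)>0$ and $F(w)g(w)>0$. Order the field $\mathbb Q(w)$ by the sign for small $w>0$. The second case of Ville's alternative would contradict the hypothesis at small $w$. After multiplication by squared denominators, the first case gives a polynomial vector $g_0$ that works on some $(0,\delta]$. Ordering by the sign for large $w$ gives a polynomial vector $g_\infty$ that works on $[1/\delta,\infty)$, after decreasing $\delta$. We take $\delta<1$.

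At each $w>0$ some constant vector works, and it also works nearby. A partition of unity and the Weierstrass theorem therefore give a polynomial vector $g_1$ with rational coefficients that works on $J=[\delta/4,4/\delta]$. Put
$$
g=g_1+\Bigl(\frac{\delta}{2w}\Bigr)^Ng_0+\Bigl(\frac{\delta w}{2}\Bigr)^Ng_\infty .
$$
At each point of $J$, each of the last two terms either works or is $O(2^{-N})$, uniformly. Hence $g$ works on $J$ for large $N$.

On $(0,\delta/4]$, the entries of $g_0$ and $Fg_0$ are at least $cw^a$, and the first and third terms contribute at most $Cw^{-a}$ in modulus. Here $a,c,C>0$ do not depend on $N$. For $N\ge2a$ we have $(\delta/2w)^Nw^{2a}\ge2^{N-2a}(\delta/2)^{2a}$, so the second term dominates for large $N$. In the same way, the third term dominates on $[4/\delta,\infty)$.

Thus $g$ works on $(0,\infty)$. By Pólya's theorem, we can take $G$ to be a positive integer multiple of $(1+w)^Dg$. ∎

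## Appendix B. Proofs

### B.1 Proofs for Section 3

*Proof of Lemma 1.* Given a null mode, concatenate its pairs of traces over the interior vertices. Then $Y$ lists the values $\eta_e$ on the non-source edges, so $Y\ne0$. Each nonzero entry of $X$ is the terminal value $e^{-\kappa\ell_e}\eta_e$ of such an edge. Matching it with $\eta_e$ shows that $X\prec Y$.

Conversely, create one vertex for each pair in the list, with a junction containing that pair. If $X_i$ is matched with $Y_j$, join output $j$ to input $i$ by an edge of length $\kappa^{-1}\log(Y_j/X_i)>0$. Feed each zero input from a new source, and lead each unmatched output to a new leaf. Define $f$ as $Y_je^{-\kappa t}$ on the edge leaving output $j$, and as zero on source edges. On a connected component where it does not vanish identically, $f$ is a null mode. ∎

*Proof of Proposition 1.* We first choose finitely many pairs $(x^k,y^k)$ and a number $\theta\in(1,2]$. In case (a), a pair with $\|y\|_0>\|x\|_0$ satisfies $\|y\|_p>4\|x\|_p$ on some interval $(0,p_0]$, because $\|z\|_p^p\to\|z\|_0$ as $p\downarrow0$. By compactness of $[p_0,\infty]$, we can therefore arrange that
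$$
\text{for each }p\in(0,\infty)\text{ there is a }k\text{ with }\|y^k\|_p>\theta^2\|x^k\|_p . \tag{4}
$$
We include the pair with $\|y\|_0>\|x\|_0$ and the prescribed pair. In case (b), compactness of $[-\infty,\infty]$ gives pairs with $\|y^k\|_0=\|x^k\|_0>0$ such that
$$
\text{for each }p\in\mathbb R\text{ there is a }k\text{ with }\mu_p(y^k)>\theta^2\mu_p(x^k). \tag{5}
$$

Assign integer *levels* $a_{ki}$ and $b_{kj}$ to the nonzero entries by
$$
|x_i^k|<\theta^{-a_{ki}}\le\theta|x_i^k|,\qquad \theta^{-1}|y_j^k|<\theta^{-b_{kj}}\le|y_j^k| .
$$
Thus inputs are rounded strictly up and outputs are rounded down. Put
$$
F_k(w)=\sum_jw^{b_{kj}}-\sum_iw^{a_{ki}}. \tag{6}
$$
We claim that there are nonzero Laurent polynomials $G_k$ with nonnegative integer coefficients such that
$$
\frac1{1-w}\sum_kG_kF_k\quad\text{has nonnegative coefficients}, \tag{7}
$$
where $1/(1-w)=1+w+w^2+\cdots$.

In case (a), $F_k(\theta^{-p})\ge\theta^{-p}\|y^k\|_p^p-\theta^p\|x^k\|_p^p$ for $p>0$. By (4), some $F_k$ is positive at each $w\in(0,1)$. The same holds at $w=1$, since $F_k(1)=\|y^k\|_0-\|x^k\|_0$. The additional polynomial $w-1$ is positive for $w>1$. Apply Lemma 2 to the row consisting of $w-1$ and the $F_k$. It gives $\sum_kG_kF_k=(1-w)G_0+H$, where $G_0$ and $H$ have nonnegative coefficients. This proves (7).

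In case (b), $F_k(1)=0$, so $\widetilde F_k=F_k/(1-w)$ is a Laurent polynomial with integer coefficients. Fix $w=\theta^{-p}$ and take $k$ from (5). The rounded output has a larger power mean of order $p$ than the rounded input. If $p>0$, then $F_k(w)$ and $1-w$ are both positive. If $p<0$, they are both negative. If $p=0$, the comparison of geometric means gives $\widetilde F_k(1)=\sum_ia_{ki}-\sum_jb_{kj}>0$. Hence Lemma 2 applies to the row $(\widetilde F_k)$ and gives (7).

Write $G_k=\sum_hg_{kh}w^h$, and form the list with $g_{kh}$ copies of $\theta^{-h}(x^k,y^k)$. Multiplication by $\theta^{-h}$ raises all levels by $h$. The coefficient of $w^t$ in (7) is therefore the number of outputs of level at most $t$ minus the number of inputs of level at most $t$. Sort the inputs and the outputs by increasing level and match them in order. By (7), each input of level $a$ receives an output of level $b\le a$. The modulus of the input is less than $\theta^{-a}$, and that of the output is at least $\theta^{-b}\ge\theta^{-a}$.

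Finally, add the negative of every pair in the list. If an input $\xi$ was matched with an output $\zeta$, match $\pm|\xi|$ with $\pm|\zeta|$ in the doubled list. Then $X\prec Y$. Every chosen pair occurs up to scaling, because $G_k\ne0$. In particular $Y\ne0$. ∎

*Proof of Theorem 2.* Suppose that a concatenation satisfies $X\prec Y$ and $Y\ne0$. Then $\|X\|_p<\|Y\|_p$ for all $p\in(0,\infty]$. The inequality $\|y\|_p\le\|x\|_p$ passes to concatenations, so (A) fails.

Suppose in addition that every pair has $\|y\|_0\le\|x\|_0$. Since $\|X\|_0\le\|Y\|_0$, equality holds for each pair in the list, and the matching is a bijection between nonzero entries. Hence $\mu_p(X)<\mu_p(Y)$ for all $p\in[-\infty,\infty]$. The inequality $\mu_p(y)\le\mu_p(x)$ passes to concatenations of pairs with $\|y\|_0=\|x\|_0$, so (B) fails. By Lemma 1, each of (A) and (B) therefore implies universality.

Conversely, suppose that both fail. If some pair has $\|y\|_0>\|x\|_0$, the failure of (A) gives case (a) of Proposition 1. If no pair does, the failure of (B) gives case (b). By Lemma 1, the rule is not universal. ∎

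*Proof of Theorem 1.* The norm $\|B\|_1$ is the largest $\ell^1$ norm of a column. If $p<1$ is an exponent, every column $z$ has $\|z\|_1\le\|z\|_p\le1$, so $1$ is an exponent. If (B) holds, every column has at most one nonzero entry, of modulus at most one, so again $1$ is an exponent. The equivalence now follows from Theorem 2.

Up to permutations and zero rows and columns, $\mathbf M$ is the block-diagonal matrix of the $B_v$ multiplied by $\operatorname{diag}(e^{-\kappa\ell_e})$. This gives the norm bound. ∎

*Proof of Corollary 1.* By the Riesz–Thorin theorem, $\{p\in[1,\infty]:\|B\|_p\le1\}$ is a compact interval, possibly empty. Nonempty compact intervals that meet pairwise have a common point. Now apply Theorem 1. ∎

*Proof of Corollary 2.* Shortening every edge by $\ell$ and multiplying every vertex matrix by $e^{-\kappa\ell}$ leaves $\mathbf M$ unchanged. The stated property is thus equivalent to universality of $e^{-\kappa\ell}\mathcal R$. The minimum defining $\varrho$ is attained by lower semicontinuity, so Theorem 1 gives the claim. ∎

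*Proof of Theorem 3.* Lemma 1 holds, with the same proof, when matchings are required to preserve classes. Such a matching gives $\|X\|_{p,d}<\|Y\|_{p,d}$, which proves sufficiency. For necessity, suppose that no $(p,d)$ exists. A *column pair* is a pair $(x,Bx)$ in which $x$ is a coordinate vector.

Suppose first that no column has two nonzero entries. Regard each nonzero entry as an arc between classes, and call the product of the entries along a walk its *gain*. If all closed walks had gain of modulus at most one, let $d_c$ be the supremum of the moduli of the gains of walks starting at $c$, including the empty walk. It is finite, because each walk can be closed by one of finitely many fixed walks. An entry $\beta$ from $c$ to $c'$ satisfies $|\beta|d_{c'}\le d_c$, so $(1,d)$ would have the excluded property.

Hence some closed walk, traversed twice if necessary, has gain greater than one. Realise it as a directed cycle, attach leaves at the unused ends, and choose the total length $L$ of the cycle so that $e^{\kappa L}$ equals the gain. This network has a null mode.

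Suppose next that some column has two nonzero entries. Let $\mathcal D=\{d\ge0:\max_cd_c=1\}$. For every $(p,d)\in[1,\infty]\times\mathcal D$, some pair has $\|y\|_{p,d}>\|x\|_{p,d}$. For $d>0$ this is our assumption. Otherwise, irreducibility gives an arc $c\to c'$ with $d_c=0<d_{c'}$, and we use its column pair. For $p=1$, a column pair can always be used.

By compactness, finitely many pairs and some $\theta>1$ achieve $\|y\|_{p,d}>\theta^2\|x\|_{p,d}$ at every $(p,d)$, with a column pair when $p=1$. These column pairs also cover $0<p<1$, since $\|x\|_{p,d}$ is constant in $p$ and $\|y\|_{p,d}$ is nonincreasing. Add one column pair for each arc of the class graph, and one whose column has at least two nonzero entries.

Define $F_{ck}$ by (6), counting only entries of class $c$, and adjoin the columns of $(w-1)I$ to this matrix. We check the hypothesis of Lemma 2 for $\omega\in\mathcal D$.

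* For $w=\theta^{-p}<1$, use the pair chosen for $p$ and $d=\omega^{1/p}$.
* For $w=1$ and nonconstant $\omega$, use an arc $c\to c'$ with $\omega_c<\omega_{c'}$.
* For $w=1$ and constant $\omega$, use the column with at least two nonzero entries.
* For $w>1$, use an adjoined column.

Lemma 2 gives (7) for all classes with the same $G_k$. The last two paragraphs of the proof of Proposition 1 now give a class-preserving matching, so the rule is not universal. ∎

### B.2 Proofs for Section 4

For $f\in H_\Gamma$, put $E_e=(2\kappa)^{-1}\int_0^{\ell_e}(f_e'+\kappa f_e)^2dt$, adding $f_e(0)^2$ when $e$ is a source edge. Then $E:=\sum_eE_e=\sigma^2a_\Gamma(f,f)$. Write $x_e=f_e(\ell_e)$. Write $y_e=f_e(0)$ on non-source edges and $y_e=0$ on source edges. Since $(f'+\kappa f)^2\ge2\kappa(f^2)'$,
$$
f_e(t)^2\le y_e^2+E_e,\qquad0\le t\le\ell_e . \tag{8}
$$

*Proof of Theorem 4(i).* Let $p\ge2$ be an exponent. For $\alpha,\delta_e\ge0$, the triangle inequality in $\ell^{p/2}$ gives
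$$
\tilde z_e^2\le\alpha z_e^2+\delta_e\ \text{ for all }e\quad\Longrightarrow\quad\|\tilde z\|_p^2\le\alpha\|z\|_p^2+\sum_e\delta_e . \tag{9}
$$

Let $\Gamma$ be acyclic. Start with the vector of the values $x_e$ on the source edges. By (8), its squared $\ell^p$ norm is at most the sum of their $E_e$. Visit the interior vertices in topological order. At each one, first replace the incoming values $x_e$ by the outgoing values $y_e$, which does not increase the norm. Then replace these $y_e$ by the corresponding $x_e$. By (8) and (9), this adds at most the sum of their $E_e$ to the squared norm. The same is true if some $f_e(t)$ is used in place of $x_e$. Each edge is charged once, so $f_e(t)^2\le E$ everywhere, and (2) gives $r(s,s)\le\sigma^2$.

For a general network, put $a_e=e^{-\kappa\ell_e}$ and $a=e^{-\kappa\ell_{\min}}$. On a non-source edge,
$$
x_e-a_ey_e=\int_0^{\ell_e}e^{-\kappa(\ell_e-t)}(f_e'+\kappa f_e)\,dt .
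$$
Two applications of the Cauchy–Schwarz inequality give $|x_e|\le a_e|y_e|+\{(1-a_e)(1+a_e)E_e\}^{1/2}$ and then
$$
x_e^2\le a_ey_e^2+(1+a_e)E_e\le ay_e^2+(1+a)E_e .
$$
This also holds on source edges, by (8). The full vectors $x=(x_e)$ and $y=(y_e)$ satisfy $\|y\|_p\le\|x\|_p$, so (9) gives $(1-a)\|x\|_p^2\le(1+a)E$. By (8), $f_e(t)^2\le\|x\|_p^2+E\le2E/(1-a)$. ∎

*Proof of Theorem 4(ii).* Some pair has $\|y\|_2>\|x\|_2$, and by continuity it has $\|y\|_p>\|x\|_p$ on an interval $[p_1,2]$ with $0<p_1<2$. Put $\epsilon=2^{-1/p_1}$, so that $2\epsilon^2<1$. The auxiliary pairs $(t,(\epsilon t,\epsilon t))$, $t\ne0$, satisfy $\|y\|_p>\|x\|_p$ for $0\le p<p_1$. Apply Proposition 1(a) to the pairs of $\mathcal R$ together with the auxiliary pairs, prescribing one of the latter. This gives
$$
X\oplus Z\prec Y\oplus\epsilon Z\oplus\epsilon Z, \tag{10}
$$
where $(X,Y)$ is a concatenation of pairs of $\mathcal R$, and $Z$ contains entries $z>0$ and $-z$.

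Since $\infty$ is not an exponent, $\mathcal R$ also has a pair $(x^*,y^*)$ with $\|x^*\|_\infty\le1<\|y^*\|_\infty$. Let $m$ be its number of inflows. Choose $\ell>0$ so small that, with $b=e^{-\kappa\ell}$, we have $\lambda:=b\|y^*\|_\infty>1$ and (10) still holds with $bY$ in place of $Y$.

We grow an acyclic network, possibly disconnected, with edges of length at least $\ell$. It carries a function $f$ that satisfies the vertex conditions and $f'=-\kappa f$. We keep a list of the values of $f$ at some of the leaves where edges end. The following moves do not change $E$:

* forget an entry;
* shrink an entry, by lengthening its edge;
* append a zero, by adding a separate edge on which $f=0$;
* for a pair $(x,y)$ of $\mathcal R$, replace entries forming $x$ with the vector $b\,y$, by gluing their leaves into a junction and attaching outgoing edges of length $\ell$.

By (10), these moves turn $X\oplus\epsilon Z\oplus\epsilon Z$ into $X\oplus Z$. The same holds after scaling by $\epsilon^i$. Thus a single copy of $\epsilon^iX$, which is returned after each use, converts every two copies of $\epsilon^{i+1}Z$ into one copy of $\epsilon^iZ$.

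Fix $h\ge1$. Start from disjoint edges of length $\ell$ whose terminal values form $X,\epsilon X,\dots,\epsilon^{j-1}X$ and $2^jm^h$ copies of $\epsilon^jZ$. Then
$$
E\le b^{-2}\Bigl\{\frac{\|X\|_2^2}{1-\epsilon^2}+m^h(2\epsilon^2)^j\|Z\|_2^2\Bigr\}.
$$
For large $j$, this is at most a constant $C$ that does not depend on $h$. Repeated conversion produces $m^h$ copies of $Z$, and hence of $(z,-z)$.

Any $m$ copies of $(t,-t)$ can be turned into $tx^*\oplus(-tx^*)$, and then into $(\lambda t,-\lambda t)$. After $h$ such rounds, some leaf $s$ has $f(s)=\lambda^hz$. On the component containing $s$, (2) gives $r(s,s)\ge\sigma^2\lambda^{2h}z^2/C$, which is unbounded in $h$. ∎

*Proof of Corollary 3.* Suppose that the variance is always $\sigma^2$. By Theorem 4, there is an exponent $p\ge2$. In particular, $x=0$ implies $y=0$ for every pair.

Consider the star formed by one junction $S$ and leaves. A function with traces $(x,y)$ at the centre has $E\ge\|x\|_2^2$, by (8). Equality is attained by taking $f'=\kappa f$ on the incoming edges and $f'=-\kappa f$ on the outgoing edges. By (2), the variance of the $i$th incoming trace is
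$$
\sigma^2\max\{x_i^2:(x,y)\in S,\ \|x\|_2\le1\}.
$$
This equals $\sigma^2$ only if the $i$th coordinate vector occurs as an input. Since that holds for every $i$, the junction is forward. The variance of an outgoing trace is then $\sigma^2$ times the squared $\ell^2$ norm of its row, so all rows have unit $\ell^2$ norm.

If $p=2$, then $I-BB^\top$ is positive semidefinite with zero diagonal, which gives (U). If $p>2$, every row has $\ell^q$ norm at most one, where $q<2$ is the conjugate exponent. A vector of unit $\ell^2$ norm with this property has a single nonzero entry, which gives (D).

Conversely, generate the field in topological order. The initial value on each edge is independent of the noise on that edge, so an initial variance $\sigma^2$ is preserved along it. Under (D), this variance is also preserved at each vertex. Under (U), induction shows that the terminal values not yet used at a vertex are independent $\mathsf N(0,\sigma^2)$ variables, because $BB^\top=I$ preserves this property. ∎

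### B.3 Proofs for Section 5

*Proof of Corollary 4.* Permutations are isometries of every $\ell^p$, and the restricted permutations commute with the block-diagonal matrix $D_N$. This gives both upper bounds.

Let $0<\lambda<\min_p\|B\|_p$. By Theorem 1, the rule $\{B/\lambda\}$ has a network with a null mode, say with $N$ interior vertices. Its traces satisfy $\lambda Y=B_NX$ and $X=P\operatorname{diag}(a)Y$. Here $a_j=e^{-\kappa\ell_j}$ on edges between interior vertices. The outputs that lead to leaves are paired with the inputs fed by sources and are given $a_j=0$. Hence $\rho(B_NP\operatorname{diag}(a))\ge\lambda$.

Let $R$ be the maximum of $\rho(B_NP\operatorname{diag}(z))$ over complex $z$ with all $|z_j|=1$. The maximum modulus principle gives $|\operatorname{tr}\{B_NP\operatorname{diag}(a)\}^k|\le NnR^k$. Since $\rho(A)=\limsup_k|\operatorname{tr}A^k|^{1/k}$ for every matrix $A$, we obtain $R\ge\lambda$.

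Approximate a maximiser by $z_j=e^{2\pi\mathrm ik_j/L}$, with integers $k_j$ and $L$. Take $L$ copies of the $N$ blocks, and let output $j$ of copy $l$ feed its assigned input in copy $l+k_j$ modulo $L$. The resulting matrix has the form $B_{NL}P'$. The discrete Fourier transform in $l$ shows that its spectrum contains that of $B_NP\operatorname{diag}(z)$. By continuity of $\rho$, the supremum is at least $\lambda$.

For the second claim, give row $i$ and column $i$ the class $i$. The construction above can be carried out within classes. By Theorem 3, the restricted supremum is therefore at least $\inf_{p,D}\|DBD^{-1}\|_p$. It remains to show that an irreducible $A$ with $\|A\|_p\le1$ has $\|DAD^{-1}\|_2\le1$ for some $D$. We use the Gaussian averaging argument of Marcinkiewicz and Zygmund.

Let $\xi\sim\mathsf N(0,\Sigma)$. The diagonal of $A\Sigma A^\top-\Sigma$ cannot be strictly positive. For $p<\infty$, this follows from $\mathsf E\|A\xi\|_p^p\le\mathsf E\|\xi\|_p^p$. For $p=\infty$, it follows from the triangle inequality for standard deviations. As $\Sigma$ varies, these diagonals form a convex cone disjoint from the open positive orthant. Separation gives a nonzero diagonal matrix $\Omega\ge0$ such that $\Omega-A^\top\Omega A$ is positive semidefinite. If $\Omega_{ii}=0$, then $\sum_j\Omega_{jj}A_{ji}^2=0$, so irreducibility forces every $\Omega_{ii}$ to be positive. Take $D=\Omega^{1/2}$. ∎

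*Proof of Corollary 5.* The column with sixteen entries $\frac12$ contracts $\ell^p$ exactly when $p\ge4$. The row with sixteen entries $\frac18$ does so exactly when $p\le4$. By Theorem 1, these two matrices and $A/t$ form a universal rule if and only if $\|A\|_4\le t$. A polynomial-time test would thus approximate $\|A\|_4$ by bisection. Hendrickx and Olshevsky (2010, Theorem 1.1) show that, unless $\mathrm P=\mathrm{NP}$, the $4$-norm of an $n\times n$ matrix with entries in $\{-1,0,1\}$ cannot be computed to relative error $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$. ∎
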